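# Exact Multiagent Bayesian Forecasting with Missing Interface Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dynamic multiply sectioned Bayesian network (DMSBN) models a discrete stochastic process whose variables are divided among agents arranged in a hypertree. Xiang, Smith and Kroes showed that the agents can forecast exactly and efficiently if every shared variable is observed in every interval. We remove this assumption, giving a distributed algorithm suite that is exact for every pattern of missing values. In each interval, an agent spends $2^{O(\omega)}$ times the arithmetic of one local propagation, where $\omega$ is a min-cut width of the missing data. When no shared value is missing, the earlier cost is recovered.

We prove, with no complexity hypothesis, that the exponent is optimal up to a constant factor among sum-product schemes (monotone arithmetic circuits). This holds for every hypertree and every allowance of missing bits per link, provided no link is allowed exactly one. On chains of bounded-size agents, a finer width is optimal for each individual pattern. For bounded-size agents and $M$ missing bits, the worst-case sum-product exponent is $\Theta(\sqrt M)$ on chains, $\Theta(M/\log M)$ on hypertrees of bounded degree, and $\Theta(M)$ in general.

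*Key words:* Time series, forecasting, missing values, multiagent systems, multiply sectioned Bayesian networks, arithmetic circuits

## 1. Introduction

Large dynamic systems are often monitored by several parties, each of which models only its own part. Their records are seldom complete: an order goes unreported, or a shared sensor fails. We study exact one-step-ahead forecasting when the gaps fall on the variables that the parties share.

Exact inference in a dynamic Bayesian network (DBN) normally passes a forward message whose size is exponential in the number of persistent variables. Factored approximations avoid this cost, with error guarantees that rest on mixing or weak interaction [2, 3].

Xiang, Smith and Kroes [1] keep the forward message factorized without approximation. They represent the domain as a DMSBN and require a *sufficient* time series, in which all variables on all agent interfaces are always observed. Their main theorem states that the forecasts are then exact, and the cost per interval is linear in the number of agents. A single missing interface value can destroy the factorization for all later intervals. The standard repairs are to condition on all missing values, which is exponential in their number, or to merge agents, which is exponential in the number merged. One can also run a junction tree algorithm on the unrolled network, but this requires centralized access to the model and the past data.

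A factorized message can be relaxed to a tree tensor network. Shi, Duan and Vidal [4] use this representation to simulate weakly entangled quantum systems. Seitz et al. [5] bound its dimensions by counting the gates that cross a tree edge, and Cui et al. [6] study the general bound of rank by minimum cut. Tensor trains have also been used for approximate filtering [7]. Our representation and its compression come from this line of work. Offline bounds through treewidth and separators, including square-root exponents for planar networks, appear in [8, 9].

Lower bounds for inference commonly assume the exponential time hypothesis [10, 11]. A recent preprint [12] announces a refutation of its counting version, and we use neither the hypothesis nor that claim. We work instead with monotone arithmetic circuits, the model underlying compiled inference [13]. We use the counting method of Jerrum and Snir [14], in a form close to its applications to graph polynomials [15] and knowledge compilation [16].

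In this work, we identify the quantity that replaces sufficiency. Each agent has a *width*, obtained by trading the sizes of nearby agents against the missing bits on the links around them. We show the following.

- The agents can forecast exactly for any missing values, at a cost per interval that depends on the past only through their widths (Theorem 1).
- For every hypertree and every allowance of missing bits in which no link is allowed exactly one, sum-product schemes need $2^{\Omega(\omega)}$ operations in the worst case, where $\omega$ is the largest width (Theorem 3).
- On chains of bounded-size agents, the same algorithm has the optimal sum-product exponent, up to a constant factor, for each individual pattern (Theorems 2 and 4).

Section 2 gives the background and Section 3 defines the widths. Section 4 presents the algorithms, whose exactness and complexity are established in Section 5. Section 6 proves the lower bounds, and Section 7 concludes.

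## 2. Background

All variables are discrete, and logarithms are to base 2. Subscripts index time and superscripts index agents or links.

### 2.1. Dynamic Multiply Sectioned Bayesian Networks

We recall the properties of DMSBNs [1] that we use. Agents $A^1,\dots,A^n$ are the nodes of a tree $H$, the **hypertree**, and we write $j\sim k$ for adjacent agents. In interval $i$, agent $A^j$ has a set $V_i^j$ of variables, and $V_i=\bigcup_jV_i^j$. The agents that contain any given variable form a subtree of $H$. This is the running intersection property.

A link $e=jk$ carries the **agent interface** $I_i^e=V_i^j\cap V_i^k$. Variables in agent interfaces are **public**, and the rest are **private**. The **forward interface** $FI_i^j\subseteq V_i^j$ consists of the variables with a child in the next subnet of $A^j$, and $FI_{-1}^j=\emptyset$.

Each conditional probability table (CPT) of interval $i$ is held by one agent $A^j$, for which $V_i^j\cup FI_{i-1}^j$ contains the variable and its parents. Let $\psi_i^j$ be the product of the CPTs held by $A^j$. Then

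$$P(V_i=v\mid V_0,\dots,V_{i-1})=\prod_j\psi_i^j(f^j,v^j),\tag{1}$$

where $v^j$ is the restriction of $v$ to $V_i^j$ and $f^j$ is the value of $FI_{i-1}^j$. The DMSBN is **time-invariant** if its structure is the same in all intervals and its CPTs are the same in all intervals $i>0$.

Any variable may be observed or missing in any interval. An observed public value is known to all agents that contain the variable. We write $obs_t$ for all observations in intervals $0,\dots,t$, and assume $P(obs_t)>0$. The absence of a value is not itself treated as evidence. The **forecast** at time $t$ consists of $P(v\mid obs_t)$ for each variable $v\in V_{t+1}$.

### 2.2. Local Propagation

Each subnet is compiled into a junction tree (JT) in which $FI_{i-1}^j$, $FI_i^j$ and each incident agent interface are each contained in a cluster. By duplicating clusters, we arrange that every cluster has at most three neighbors and that every agent interface has its own leaf cluster.

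Suppose that, in every interval, this JT has at most $m$ clusters of at most $q$ variables, each with at most $\kappa$ values. Put $\Lambda^j=m\kappa^q$. One division-free propagation [17] takes $O(\Lambda^j)$ operations. As in [1], we count arithmetic operations.

### 2.3. Sum-Product Schemes

Fix a DMSBN, a horizon $t$, the set of missing public variables, and the values of the observed public variables. Introduce an indeterminate $u_{v,s}$ for every private variable $v$ of intervals $0,\dots,t$ and every value $s$ of $v$. The **evidence polynomial** [13] is

$$Z=\sum_{y}P(y)\prod_{v\text{ private}}u_{v,y(v)},$$

where $y$ ranges over the configurations of these intervals that agree with the public observations. Substituting indicators for the observed private variables, and ones for the others, gives $P(obs_t)$. Fixing also the value of a variable in $V_{t+1}$ gives a polynomial for the numerator of its forecast.

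**Definition 1.** *A **sum-product scheme** is a circuit of binary additions and multiplications, with the indeterminates and arbitrary nonnegative constants as inputs, that computes these numerators and their denominator $Z$ as polynomials.*

Variable elimination in any order, division-free JT propagation, and cutset conditioning all give such schemes. A scheme may be centralized and offline, and it may be tailored to the numerical CPTs and the public observations.

## 3. The Width of a Time Series

We first measure the agents and the gaps in bits.

**Definition 2.** *The **size** $\phi^j$ of $A^j$ is a number such that its forward interface and each of its agent interfaces have at most $2^{\phi^j}$ configurations in every interval. Let $2^{b_i^e}$ be the number of configurations of the missing variables of $I_i^e$. The **deficit** of link $e$ at time $t$ is $\mu_t^e=\sum_{i\le t}b_i^e$.*

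**Definition 3.** *For a set $K$ of agents, let $\partial K$ be the set of links with exactly one end in $K$. The **width** of $A^j$ at time $t$ is*

$$\omega_t^j=\min_{K}\Big(\sum_{k\in K}\phi^k+\sum_{e\in\partial K}\mu_t^e\Big),$$

*where $K$ ranges over the connected sets of agents containing $A^j$. The width of the series is $\omega_t=\max_j\omega_t^j$.*

A sufficient series has $\omega_t^j=\phi^j$. Consider instead a supply chain of $n$ bounded-size agents in which every link has lost $\log n$ bits. The choice $K=\{A^j\}$ gives $\omega_t=O(\log n)$, although about $n\log n$ bits are missing and every agent may be correlated with every other. A link that is never observed is also harmless if it can be enclosed in a small set $K$ whose boundary has little deficit.

For adjacent agents, define recursively from the leaves

$$c_t(j,k)=\min\Big\{\mu_t^{jk},\ \phi^k+\sum_{l\sim k,\ l\ne j}c_t(k,l)\Big\}.\tag{2}$$

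**Proposition 1.** $\omega_t^j=\phi^j+\sum_{k\sim j}c_t(j,k)$.

Proof: The minimization in Def. 3 splits over the branches at $A^j$. In the branch through $A^k$, either $K$ omits $A^k$ and pays $\mu_t^{jk}$, or it contains $A^k$, pays $\phi^k$, and the minimization splits again. Induction gives (2). □

Next we bound the width by the total number of missing bits, counted once for each link on which they occur.

**Proposition 2.** *Suppose that all sizes are at most a constant $\phi$, and that $\sum_e\mu_t^e\le M$ with $M\ge2$. Then $\omega_t=O(\sqrt M)$ if $H$ is a chain, $\omega_t=O(M/\log M)$ if $H$ has degree at most a constant $\Delta\ge3$, and $\omega_t\le\phi+M$ always.*

Proof: The balls of radii $0,\dots,R-1$ around an agent have disjoint boundaries, so one of the boundaries has total deficit at most $M/R$. On a chain, this gives $\omega_t\le\phi(2R-1)+M/R$, and we take $R=\lceil\sqrt M\rceil$. For degree at most $\Delta$, it gives $\omega_t\le\phi\Delta^R+M/R$, and we take $R=\max\{1,\lfloor\frac12\log_\Delta M\rfloor\}$. The last bound is the case $R=1$. □

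The width ignores when the values went missing. On a chain we can take this into account. Let link $p$ join $A^p$ and $A^{p+1}$, and add dummy links $0$ and $n$ on which nothing is missing. Let $\epsilon_i^p$ be 1 if link $p$ has a missing value in interval $i$, and 0 otherwise.

**Definition 4.** *A **front** is a sequence $p_t,\dots,p_0$ in $\{0,\dots,n\}$. Put*

$$\lambda_t(p)=\min_{\text{fronts}}\Big(|p-p_t|+\sum_{i=1}^t|p_i-p_{i-1}|+\sum_{i=0}^t\epsilon_i^{p_i}\Big).$$

*The **front width** of the pattern is $\lambda_t=\max_p\lambda_t(p)$.*

Note that $\lambda_t(p)\le p$, by the front that stays at link 0. Also, $\lambda_t(p)$ is nondecreasing in $t$, by the triangle inequality.

For example, let link $p$ be unobserved exactly during the $p$th block of $n$ consecutive intervals. With agents of size one, the width eventually reaches $n$. Yet $\lambda_t\le1$, because a front can follow link $p$ backward in time and step to link $p+1$ just before it reaches block $p$.

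## 4. Multiagent Forecasting with Missing Values

The forward message is

$$\alpha_t(f^1,\dots,f^n)=P(FI_t^1=f^1,\dots,FI_t^n=f^n,\ obs_t).$$

It is zero when two arguments disagree on a public variable. We give each link $e$ an auxiliary **bond index** $a^e$, which takes $d^e$ values. Agent $A^j$ stores a table $B^j(f^j,a^j)$, where $a^j$ lists the bond indices of its links. The agents maintain the identity

$$\alpha_t(f^1,\dots,f^n)=\sum_a\prod_jB^j(f^j,a^j).\tag{3}$$

Initially $t=-1$, all $d^e=1$, and all tables equal 1. The first operation advances a table by one interval, attaching the missing interface values to the bond indices.

**Algorithm 1 (Absorb).** *In interval $t$, agent $A^j$ does the following:*

1. For each $a^j$, and each tuple $x=(x^e)$ of configurations of the missing variables on its links, compute
$$B'\big(g,(a^e,x^e)_e\big)=\sum_f\sum_vB^j(f,a^j)\,\psi_t^j(f,v).$$
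Here $v$ ranges over the configurations of $V_t^j$ that agree with the observations, with $x$, and with the value $g$ of $FI_t^j$.
2. Replace $B^j$ by $B'$, taking $(a^e,x^e)$ as the new bond index of $e$.

The second operation shrinks a bond index.

**Algorithm 2 (Trim).** *When $A^j$ trims its link to $A^k$, nothing is done if $d^{jk}=1$. Otherwise:*

1. $A^j$ arranges $B^j$ as a matrix $G$ with one column for each value of $a^{jk}$.
2. $A^j$ factors $G=G'C$, with inner dimension at most the number of rows and at most the number of columns of $G$.
3. $A^j$ replaces $B^j$ by $G'$ and sends $C$ to $A^k$.
4. $A^k$ replaces $B^k(\dots,a,\dots)$ by $\sum_aC(a',a)B^k(\dots,a,\dots)$, and $a'$ becomes the bond index.

We allow two rules in line 2. The **rank rule** takes $C$ to be the nonzero rows of the reduced row echelon form of $G$, and $G'$ to be the pivot columns of $G$. The **copy rule** takes $G'$ to be the identity and $C=G$ if $G$ has fewer rows than columns, and otherwise changes nothing. The rank rule can exploit numerical degeneracy, while the copy rule needs no subtraction or division.

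Root $H$ at any agent, and at $A^n$ if $H$ is a chain.

**Algorithm 3 (BondForecast).** *In interval $t$, each agent $A^j$ does the following:*

1. Perform **Absorb**.
2. After all children have trimmed their links to $A^j$, trim the link to the parent, if there is one.
3. After the parent has trimmed its link to $A^j$ (at once, for the root), trim the links to the children in turn.
4. In one inward and one outward pass over $H$, send each neighbor $A^k$ the message
$$Q^{j\to k}(a^{jk},I_{t+1}^{jk})=\sum B^j\,\psi_{t+1}^j\prod_{l\sim j,\ l\ne k}Q^{l\to j},$$
where the sum is over all arguments not shown on the left.
5. For each $v\in V_{t+1}^j$, marginalize $B^j\psi_{t+1}^j\prod_{l\sim j}Q^{l\to j}$ to $v$ and normalize.

Each agent uses only its own subnet and observations, and no agent needs to compute a width. Messages are indexed by public variables and bond indices. A matrix $C$ can nevertheless carry information about private variables. Under the rank rule it reveals the row space of $G$, and under the copy rule it can reveal the entries of $G$. We therefore do not claim the same privacy as [1] when values are missing. For a sufficient series, no such matrix is sent.

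## 5. Exactness and Complexity of Forecasting

Theorem 1 extends the main theorem of [1] to arbitrary missing values.

**Theorem 1.** *For every DMSBN and every time series of positive probability, the forecasts of **BondForecast** are exact under either rule. In interval $t$, agent $A^j$ performs*

$$O\big(\Lambda^j\,16^{\,\omega_t^j-\phi^j}\big)$$

*arithmetic operations, and the same bound holds for the number of values that it stores, sends and receives. Under the copy rule, the computation before normalization is a sum-product scheme.*

We prepare the proof with two lemmas. Let $d_t^e$ be the dimension of link $e$ at the end of interval $t$. The number of joint values of the bond indices of $A^j$ just after **Absorb** is

$$\rho_t^j=\prod_{e\ni j}d_{t-1}^e\,2^{b_t^e}.$$

**Lemma 1.** *For all adjacent agents, $\log d_t^{jk}\le c_t(j,k)$.*

Proof: **Absorb** multiplies $d^e$ by $2^{b_t^e}$, and **Trim** never increases it. Hence $\log d^e\le\mu_t^e$ throughout interval $t$. Immediately after $A^k$ trims its link to $A^j$, counting the rows of $G$ gives

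$$\log d^{jk}\le\phi^k+\sum_{l\sim k,\ l\ne j}\log d^{kl}.\tag{4}$$

This also holds if the operation was skipped.

Under the schedule of lines 2 and 3, every other neighbor $A^l$ of $A^k$ has already trimmed its link to $A^k$. By induction on the order of these operations, $\log d^{kl}\le c_t(k,l)$. Now (2) and (4) give $\log d^{jk}\le c_t(j,k)$, and later operations preserve this. Each link is trimmed in both directions, so the claim holds for both orientations. □

**Lemma 2.** *In interval $t$, the work, storage and traffic of $A^j$ are $O(\Lambda^j(\rho_t^j)^2)$.*

Proof: Write $\rho=\rho_t^j$. For each of the $\rho$ pairs $(a^j,x)$, **Absorb** enters $B^j(\cdot,a^j)$ into the cluster containing $FI_{t-1}^j$, enters the evidence, propagates, and reads off a table over $FI_t^j$. This costs $O(\Lambda^j\rho)$.

For the rest of the interval, $B^j$ has at most $\Lambda^j\rho$ entries. Let $\bar d^e$ be the dimension of $e$ just after **Absorb**. Factoring the table along $e$ costs $O(\Lambda^j\rho\,\bar d^e)$, and so does multiplying a received matrix into it. The matrix has at most $(\bar d^e)^2$ entries. Only links with $\bar d^e\ge2$ incur these costs, and each does so at most twice. A sum of integers that are each at least 2 is at most their product, so $\sum\bar d^e\le\rho$ over these links. Lines 2 and 3 therefore cost $O(\Lambda^j\rho^2)$.

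In lines 4 and 5, fix $a^j$ and attach the incoming messages to the leaf clusters of their interfaces. One propagation gives the contribution of $a^j$ to the inward message. Once the parent's message has arrived, a second propagation gives its contribution to all outward messages and marginals. Summing over $a^j$ costs $O(\Lambda^j\rho)$. Storage and traffic are bounded by the same counts. □

Proof of Theorem 1: We prove (3) by induction on $t$. It holds for $t=-1$. By (1),

$$\alpha_t(g^1,\dots,g^n)=\sum_f\alpha_{t-1}(f)\sum_v\prod_j\psi_t^j(f^j,v^j),$$

where $v$ agrees with the observations of interval $t$ and with every $g^j$.

By running intersection, local configurations $v^1,\dots,v^n$ are the restrictions of a global configuration, necessarily unique, exactly when they agree across each link. They already agree on the observed public variables. The sum over $v$ can thus be written as a sum over the values $x^e$ of the missing interface variables, followed by independent sums over the $v^j$ that agree with them. Substituting (3) for $\alpha_{t-1}$ gives (3) for $\alpha_t$, with the tables produced by **Absorb**.

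**Trim** preserves the right side of (3), because

$$\sum_aG(\cdot,a)B^k(a,\cdot)=\sum_{a'}G'(\cdot,a')\sum_aC(a',a)B^k(a,\cdot).$$

This completes the induction.

Applying (1) again,

$$P(V_{t+1}=v,\ obs_t)=\sum_{f,a}\prod_jB^j(f^j,a^j)\,\psi_{t+1}^j(f^j,v^j).$$

In this sum, each argument $f^j$ occurs only in the factor of $A^j$, and each bond index occurs only at the two ends of its link. The factors therefore form a JT over $H$, with separators $\{a^e\}\cup I_{t+1}^e$. Line 4 is sum-product message passing on this JT. Its correctness uses only distributivity, so negative entries produced by the rank rule do not matter. Line 5 obtains $P(v,obs_t)$ and hence the exact forecast.

For the cost, note that $b_t^{jk}\le\mu_t^{jk}$ and $b_t^{jk}\le\phi^k$, so $b_t^{jk}\le c_t(j,k)$. Also $c_{t-1}\le c_t$. Lemma 1 and Proposition 1 give

$$\log\rho_t^j\le2\sum_{k\sim j}c_t(j,k)=2(\omega_t^j-\phi^j),$$

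and Lemma 2 gives the stated bound.

Finally, enter private evidence by multiplying in the factors $u_{v,s}$. The identities above then hold as polynomial identities. Under the copy rule, the sequence of operations does not depend on these factors and contains only additions and multiplications. □

For a sufficient series, Theorem 1 gives $O(\Lambda^j)$ per agent. Only lines 4 and 5 need each agent interface to lie in one cluster. When all bond dimensions are 1, the forward message is a product of local tables, and these lines can be replaced by the operation **CommunicateBelief** used in [1]. The bound $O(nm\kappa^q)$ of [1] is thus recovered with its original values of $m$ and $q$.

On a chain, the same algorithm also benefits from the timing of the gaps.

**Theorem 2.** *If $H$ is a chain and all sizes are at most $\phi$, then the cost of $A^j$ in interval $t$ is also $O\big(\Lambda^j\,16^{\,\phi(\lambda_t+1)}\big)$.*

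Proof: Give the dummy links dimension 1. After **Absorb**, the logarithm of the dimension of link $p$ is at most $D^p=\log d_{t-1}^p+\phi\epsilon_t^p$. By (4), the inward pass reduces it to at most $D^{p'}+\phi(p-p')$ for every $p'\le p$. The outward pass does the corresponding thing for every $p'\ge p$. Hence

$$\log d_t^p\le\min_{p'}\big(\log d_{t-1}^{p'}+\phi\epsilon_t^{p'}+\phi|p-p'|\big).$$

By Def. 4,

$$\lambda_t(p)=\min_{p'}\big(\lambda_{t-1}(p')+\epsilon_t^{p'}+|p-p'|\big),\qquad\lambda_{-1}=0.$$

Induction gives $\log d_t^p\le\phi\lambda_t(p)$. An agent has at most two links, so $\log\rho_t^j\le2\phi(\lambda_t+1)$. Apply Lemma 2. □

## 6. Lower Bounds for Sum-Product Schemes

A **profile** consists of a hypertree, an integer $\phi^j\ge1$ for each agent, and an integer $\mu^e\ge0$ for each link. Its width $\omega$ is computed from these numbers as in Def. 3. A DMSBN and series **conform** to the profile if they have this hypertree, these sizes, and deficits at most $\mu^e$. Their width is then at most $\omega$.

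**Theorem 3.** *Consider any profile of width $\omega\ge303$ in which no $\mu^e$ equals 1. There are a conforming time-invariant DMSBN and series, with horizon at most $2\omega$, for which every sum-product scheme has at least $2^{(\omega-3)/75}$ operations. The variables have at most four values, and $\Lambda^j\le n\,2^{O(\phi^j)}$.*

**Theorem 4.** *For every $n\ge2$, there is a time-invariant DMSBN on a chain of $n$ agents, with all sizes 1 and $\Lambda^j=O(1)$, that has the following property. For every pattern of missing public values with $\lambda_t\ge3$, every sum-product scheme has at least $2^{\lambda_t/4}$ operations.*

Both bounds count the operations over the whole horizon. On these instances, Theorems 1 and 2 give totals of $n^22^{O(\omega)}$ and $n(t+1)2^{O(\lambda_t)}$, respectively.

### 6.1. A Counting Lemma

The following lemma is a version of the argument in [14, 15, 16]. We include its proof.

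Let $W$ be a set of bits, and let $S_1,\dots,S_r\subseteq W$ be **scopes**. For $X\subseteq\{1,\dots,r\}$, let $\mathrm{bd}(X)$ be the set of bits that occur both in a scope indexed by $X$ and in a scope indexed by its complement. Consider the polynomial

$$F=\sum_{z\in\{0,1\}^W}\prod_{i=1}^ru_{i,\,z|S_i}.\tag{5}$$

**Lemma 3.** *Give the indices nonnegative weights with total 1, none exceeding $1/3$. Suppose that $|\mathrm{bd}(X)|\ge s$ for every $X$ of weight between $1/3$ and $2/3$. Then a circuit of binary additions and multiplications, with nonnegative constants, needs at least $2^s$ operations to compute a positive multiple of $F$.*

Proof: Remove the gates that compute zero or do not feed the output. For a gate $g$, choose a path to the output. Multiply together the other inputs of the product gates on this path, and fix a monomial $m_g$ of the result. Nothing cancels, so $m\,m_g$ is a monomial of $F$ for every monomial $m$ of $g$.

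Two facts follow. First, all monomials of $g$ use the same set $X(g)$ of indices, namely those absent from $m_g$, and use each once. Second, every monomial of $g$ assigns to the bits of $\mathrm{bd}(X(g))$ the values that $m_g$ assigns to them. Call the weight of $X(g)$ the weight of $g$.

Given $z$, trace its monomial downward from the output. At a sum, move to an input that contains the current monomial. At a product, split the current monomial into monomials of the two inputs, and move to the heavier input. Stop at the first node of weight at most $2/3$. Each step keeps at least half the weight, so this node has weight greater than $1/3$. In particular, it is a gate $g$ rather than an input of the circuit.

By the second fact, $g$ determines $z$ on at least $s$ bits. At most $2^{|W|-s}$ assignments can therefore stop at any one gate. All $2^{|W|}$ assignments stop somewhere, so there are at least $2^s$ gates. □

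### 6.2. General Hypertrees

We will place hidden bits at the agents and send each of them twice to a single agent. Lemma 4 supplies the order of transmission, by the usual counting argument for expanders.

**Lemma 4.** *For $N\ge100$, there is a sequence $\sigma(1),\dots,\sigma(2N)$ that contains each of $1,\dots,N$ twice and has the following property. With $S_1=\{\sigma(1)\}$ and $S_i=\{\sigma(i-1),\sigma(i)\}$ for $i\ge2$, every $X$ with $2N/3\le|X|\le4N/3$ satisfies $|\mathrm{bd}(X)|>N/25$.*

Proof: Take a uniformly random permutation $\pi$ of $1,\dots,N$, and set $\sigma(k)=\sigma(N+\pi(k))=k$. For a set $X$ in the stated size range, put

$$X_1=\{k\le N:k\in X\},\qquad X_2=\{k\le N:N+k\in X\}.$$

Suppose that $|\mathrm{bd}(X)|\le N/25$. This has two consequences.

1. If exactly one of $i$ and $i+1$ lies in $X$, where $1\le i<2N$, then $\sigma(i)\in\mathrm{bd}(X)$. So there are at most $2N/25$ such positions $i$.
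2. If exactly one of $k$ and $N+\pi(k)$ lies in $X$, then $k\in\mathrm{bd}(X)$. So $|\pi(X_1)\triangle X_2|\le N/25$, which forces $N/4\le|X_1|\le3N/4$.

Let $h$ be the binary entropy function. The first condition does not involve $\pi$, and at most $2\cdot2^{2Nh(1/25)}$ sets satisfy it. For each such set, the second condition has probability at most

$$\frac{2^{Nh(1/25)}}{\binom N{|X_1|}}\le(N+1)\,2^{N(h(1/25)-h(1/4))}$$

when $|X_1|$ is in the above range, and probability zero otherwise. Since $h(1/4)-3h(1/25)>0.08$, the probability that some $X$ fails is at most $2(N+1)2^{-0.08N}$. This is less than 1 for $N\ge100$. □

Proof of Theorem 3: Root $H$ at an agent $A^j$ of width $\omega$. Let $c$ be given by (2) for the profile. Define $c'$ by the same recursion with $\lfloor\mu^e/2\rfloor$ in place of $\mu^e$. No $\mu^e$ equals 1, so $\lfloor\mu^e/2\rfloor\ge\mu^e/3$, and induction gives $c/3\le c'\le c$.

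A second induction shows that, for each child $A^l$ of an agent $A^k$, any number of tokens up to $c'(k,l)$ can be placed in the subtree of $A^l$ subject to two limits. Each agent holds at most its size in tokens, and at most $\lfloor\mu^e/2\rfloor$ tokens lie below each link $e$, including $kl$. Fill each branch of the root in this way, and give the root $\phi^j-1$ tokens. By Proposition 1, the total number $N$ of tokens satisfies

$$100\le\omega/3-1\le N\le\omega.$$

We now define the DMSBN. Each token is a private bit, uniform in interval 0 and copied unchanged from one interval to the next. It has a private **selector**, which is an independent uniform bit in each interval.

Each agent $A^k$ has a bit $x^k$. This is the sum modulo 2 of the bits $x^l$ of its children and of those of its own tokens whose selectors equal 1. The sum is computed by a chain of private partial sums, each with at most three parents. For $k\ne j$, the bit $x^k$ is the whole interface between $A^k$ and its parent, and all parents of $x^k$ belong to $A^k$. At the root, $x^j$ is private, and there is a private four-valued sensor $y_i=(x_{i-1}^j,x_i^j)$, with $x_{-1}^j$ read as 0.

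The model is time-invariant. The forward interface of an agent consists of its tokens, together with $x^j$ at the root, so the sizes conform. To obtain a local JT, take clusters of constant size along the chain of partial sums, and add both forward interfaces to every cluster. This gives $\Lambda^k\le n\,2^{O(\phi^k)}$.

Take $\sigma$ from Lemma 4 and horizon $2N$. In interval $i\ge1$, the public bits on the path from token $\sigma(i)$ to the root are missing. All other public bits, including those of interval 0, are observed to be 0. Each token is used twice, so link $e$ loses at most $2\lfloor\mu^e/2\rfloor\le\mu^e$ bits. The series conforms.

In any sum-product scheme, substitute indicators for the selectors, so that no token is selected in interval 0 and only $\sigma(i)$ is selected in interval $i\ge1$. Substitute ones for all other indeterminates except those of $y_1,\dots,y_{2N}$.

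With these selectors, the public observations hold for every assignment $z$ to the tokens, and $x_i^j=z_{\sigma(i)}$ for $i\ge1$. Thus $Z$ becomes a positive multiple of (5), with the scopes of Lemma 4. The substitution adds no operations. Lemma 3, with equal weights, gives at least $2^{N/25}\ge2^{(\omega-3)/75}$ operations. □

The exclusion of $\mu^e=1$ cannot be dropped. A star of size-one agents with one missing bit per link has width $n$. A centralized scheme can nevertheless summarize the past of each leaf by two numbers before it processes the center, and **BondForecast** does not exploit this. Raising every allowance of 1 to 2 at most doubles the width, and then Theorem 3 applies.

### 6.3. Chains

We use planar duality in the following form [18, Ch. 3]. Suppose that the nodes of a rectangular grid are two-colored, with the left column in one color and the right column in the other. Then a simple path in the dual grid runs from top to bottom and crosses only edges whose ends differ in color.

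Proof of Theorem 4: In every interval, give each agent $A^k$ an independent uniform private bit $w_i^k$, and give each link $p$ an independent uniform public bit $x_i^p$. Give $A^k$ a private sensor

$$y_i^k=(w_{i-1}^k,\ w_i^k,\ x_i^{k-1},\ x_i^k),$$

where nonexistent components are read as 0. This model is time-invariant, its sizes are 1, and $\Lambda^k=O(1)$.

Fix a pattern and the observed public values. Substitute ones for all indeterminates except those of the sensors. Then $Z$ becomes a positive multiple of (5), with one scope for each node $(k,i)$ of an $n\times(t+1)$ grid. We draw agents as columns, with time $t$ in the top row. For a set $X$ of nodes, $|\mathrm{bd}(X)|$ counts the vertical edges leaving $X$, together with the horizontal edges leaving $X$ whose public bit is missing.

Choose $p$ with $\lambda_t(p)=\lambda_t=\lambda$, and let $L=\lceil3\lambda/4\rceil$. Then $3\le L\le\lambda\le p$. Give weight $1/L$ to the top node of each of the columns $p-L+1,\dots,p$. Let $X$ have weight between $1/3$ and $2/3$. We show that $|\mathrm{bd}(X)|\ge\lambda/4$.

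At least $L/3$ of these columns have their top node in $X$, and at least $L/3$ have it outside $X$. If every column in one of the two groups contains a vertical edge leaving $X$, then $|\mathrm{bd}(X)|\ge L/3\ge\lambda/4$.

Otherwise, one of the columns lies entirely in $X$ and another entirely outside it. Apply duality to the rectangle between them. Let $p_i$ be the link at which the dual path first crosses row $i$. These first crossings occur in the order $t,t-1,\dots,0$, and the crossing of row $i$ contributes $\epsilon_i^{p_i}$ to $|\mathrm{bd}(X)|$. Between the first crossings of rows $i$ and $i-1$, the path crosses at least $|p_i-p_{i-1}|$ vertical edges, all of which leave $X$. No edge is crossed twice. Since $|p-p_t|\le L-1$, this front gives

$$\lambda\le L-1+|\mathrm{bd}(X)|.$$

Again $|\mathrm{bd}(X)|\ge\lambda/4$, and Lemma 3 completes the proof. □

### 6.4. A Fixed Number of Missing Bits

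Combining the upper and lower bounds shows how the organization of the agents determines the cost of missing data.

**Corollary 1.** *Fix a bound $\phi\ge1$ on the sizes. Let $g(M)=\sqrt M$ for chains, $g(M)=M/\log M$ for hypertrees of degree at most a fixed $\Delta\ge3$, and $g(M)=M$ for arbitrary hypertrees. With at most $M\ge2$ missing bits, **BondForecast** costs $\Lambda^j2^{O(g(M))}$ per agent and interval. For all large $M$, each class contains a time-invariant instance, with $n$, $t$ and all $\Lambda^j$ polynomial in $M$, on which every sum-product scheme needs $2^{\Omega(g(M))}$ operations.*

Proof: The upper bounds follow from Theorem 1 and Proposition 2. For the lower bounds, apply Theorem 3 to the following profiles with all sizes 1, taking the parameter $L$ as large as $M$ permits.

- A chain of $L+1$ agents with $\mu^e=L$ has total allowance $L^2$ and width $L+1$.
- In a complete binary tree of depth $L$, let $\mu^e$ be twice the number of leaves below $e$. The total allowance is $2L\,2^L$. For a connected set $K$ containing the root, each leaf lies in $K$ or below a link of $\partial K$. Hence the width is at least $2^L$.
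- A star with $L$ leaves and $\mu^e=2$ has total allowance $2L$ and width $L+1$. □

## 7. Conclusion

Interface observability was the condition that made exact multiagent forecasting efficient in [1]. We have shown that it is the zero-deficit case of a general bound. For any missing values, the agents can forecast exactly, online and from their own subnets, at a cost exponential only in their widths. For bounded-size agents with local JTs of polynomial size, logarithmic width gives polynomial cost. For profiles with no allowance equal to one, logarithmic width is also necessary for polynomial-size sum-product schemes in the worst case.

The results have limits. The lower bounds do not apply to algorithms that use subtraction, and the constants in the upper and lower exponents are far apart. If every link keeps losing values, the width eventually reaches the sum of all sizes, so the cost can again be exponential in the number of agents. We have not evaluated the algorithms experimentally.

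Two extensions seem worth pursuing. One is an online, distributed algorithm that is optimal for each individual pattern on branching hypertrees, as **BondForecast** is on chains. The other is to determine how much private information exact forecasting must disclose when interface values are missing.

## References

[1] Y. Xiang, J. Smith, J. Kroes, Multiagent Bayesian forecasting of structural time-invariant dynamic systems with graphical models, International Journal of Approximate Reasoning 52 (2011).

[2] X. Boyen, D. Koller, Tractable inference for complex stochastic processes, in: Proc. 14th Conf. on Uncertainty in Artificial Intelligence, 1998.

[3] L. Rimella, N. Whiteley, Exploiting locality in high-dimensional factorial hidden Markov models, arXiv:1902.01639.

[4] Y.-Y. Shi, L.-M. Duan, G. Vidal, Classical simulation of quantum many-body systems with a tree tensor network, Physical Review A 74 (2006) 022320.

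[5] P. Seitz, I. Medina, E. Cruz, Q. Huang, C. Mendl, Simulating quantum circuits using tree tensor networks, arXiv:2206.01000.

[6] S. Cui, M. Freedman, O. Sattath, R. Stong, G. Minton, Quantum max-flow/min-cut, Journal of Mathematical Physics 57 (2016) 062206.

[7] Y. Zhao, T. Cui, Tensor-train methods for sequential state and parameter learning in state-space models, arXiv:2301.09891.

[8] I. Markov, Y. Shi, Simulating quantum computation by contracting tensor networks, SIAM Journal on Computing 38 (2008) 963–981.

[9] T. Wahl, S. Strelchuk, Simulating quantum circuits using efficient tensor network contraction algorithms with subexponential upper bound, arXiv:2208.01498.

[10] V. Chandrasekaran, N. Srebro, P. Harsha, Complexity of inference in graphical models, in: Proc. 24th Conf. on Uncertainty in Artificial Intelligence, 2008.

[11] J. Kwisthout, H. Bodlaender, Conditional lower bounds on the complexity of probabilistic inference, Tech. Rep. UU-CS-2009-018, Utrecht University, 2009.

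[12] A refutation of #ETH via ring CSPs, and its algorithmic consequences, preprint, arXiv:2612.34699, 2026.

[13] A. Darwiche, A differential approach to inference in Bayesian networks, Journal of the ACM 50 (2003) 280–305.

[14] M. Jerrum, M. Snir, Some exact complexity results for straight-line computations over semirings, Journal of the ACM 29 (1982) 874–897.

[15] B. Komarath, A. Pandey, C. S. Rahul, Monotone arithmetic complexity of graph homomorphism polynomials, in: Proc. 49th International Colloquium on Automata, Languages, and Programming, 2022.

[16] S. Bova, F. Capelli, S. Mengel, F. Slivovsky, Knowledge compilation meets communication complexity, in: Proc. 25th International Joint Conf. on Artificial Intelligence, 2016.

[17] P. Shenoy, Binary join trees for computing marginals in the Shenoy-Shafer architecture, International Journal of Approximate Reasoning 17 (1997) 239–263.

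[18] B. Bollobás, O. Riordan, Percolation, Cambridge University Press, 2006.
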